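\documentclass[11pt, onecolumn]{ieeeconf}
\usepackage[top=2cm, bottom=2cm, inner=2.5cm, outer=2.5cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\qed}{\hfill $\diamond$}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\se}{\mathsf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf \sf Two Sharp Thresholds for Primal-Dual Optimization\\ with Decision-Dependent Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

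\begin{document}
\maketitle

\begin{abstract}
How strongly may users react to a decision before its primal-dual equilibrium becomes hard to learn? And what does an equilibrium cost past that point?

For a Lagrangian that is $\mu$-strongly convex and $\nu$-strongly concave, the standard guarantees require the strength $\varepsilon L$ of the reaction to be below $\min\{\mu,\nu\}$. We remove this requirement and allow $\nu=0$. With $d$ decision variables and $m$ constraints, accuracy $\theta$ is reached after $\tilde O(\theta^{-(k+1)})$ interactions with the users. When $\nu<\mu/2$, we have $k=1$ up to $\varepsilon L=2\sqrt{\nu(\mu-\nu)}$, then $k=\min\{m,d\}$ below $\varepsilon L=\mu$, and $k=d$ above it. With at least $k$ users, no algorithm can improve either threshold or any of the exponents.
\end{abstract}

\section{INTRODUCTION}

Flexible optimization, proposed by Simonetto~\cite{simonetto}, hands each user of a cyber-physical system an interval of decisions to choose from. What the users pick depends on what they are offered, so the stochastic form of the problem is a saddle-point problem with a decision-dependent distribution. The main theorem of~\cite[Thm.~1]{simonetto} shows that a stochastic primal-dual method reaches an error ball around the equilibrium. Writing $\mu$ and $\nu$ for the primal and dual moduli, which are merged into one constant there, its hypothesis is
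\begin{equation}\label{old}
\varepsilon L<\min\{\mu,\nu\}.
\end{equation}
A Lagrangian is linear in its multipliers. Hence $\nu$ has to be put in by hand, and it is paid for in constraint violation. In this paper, we ask how much of~\eqref{old} is needed, and how often the users must be consulted when it fails.

Under~\eqref{old}, the picture is well understood. The condition is the saddle-point form~\cite{wood} of the contraction condition of performative prediction~\cite{perdomo}. Decaying step sizes remove the error ball~\cite{wood,narang}, and averaging is asymptotically optimal~\cite{cutler}. The recent analysis of decision-dependent constraints in~\cite{lauand} still assumes~\eqref{old}. Less is known without it. Dual regularization is avoided in~\cite{wang} for linear constraints of full row rank, under a smallness condition involving their least singular value. For minimization, stable mixtures of decisions can always be learned, and single stable decisions can be learned up to and including $\varepsilon L=\mu$~\cite{farina}. Just above that value, the problem is PPAD-hard and needs exponentially many queries in the dimension~\cite{anagnostides}.

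Our contributions are the following.

{\bf[1]} We show that the fast regime ends exactly at $\varepsilon L=2\sqrt{\nu(\mu-\nu)}$, for $\nu\le\mu/2$. Below this value, a stochastic optimistic method converges with the optimal statistical error. The convergence of such methods was left open in~\cite{simonetto}.

{\bf[2]} We give algorithms that reach any accuracy for every $\varepsilon$ and every $\nu\ge0$. They reveal an intermediate regime, absent in minimization, in which the exponent is set by the number of constraints.

{\bf[3]} We prove lower bounds for all randomized algorithms, which match up to logarithmic factors. Without dual regularization, they show that the accuracy available at the usual statistical cost is of order $\varepsilon^2$, whereas~\eqref{old} certifies only order $\varepsilon$.

To our knowledge, the first threshold and the intermediate regime are new. The proofs use several classical tools, which we credit where they enter.

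\section{Problem formulation}

We recall the model of~\cite{simonetto}. There are $n$ users. The offer $y=(x,\beta)$ gives user $i$ the interval $[x_i-\beta_i,x_i+\beta_i]$, and the user picks $x_i+\beta_iz_i$. The response $z\in[-1,1]^n$ follows an unknown distribution $\cD(y)$. For a cost $g$, convex constraints $h_j$, a risk level $\delta$ and a parameter $u>0$, Chernoff's bound leads to
\begin{equation}\label{lagr}
\phi(y,\lambda,z)=g(y)+\sum_{j=1}^m\lambda_j\Big(e^{h_j(x+\mathrm{diag}(\beta)z)/u}-\delta\Big)-\frac{\nu}{2}\|\lambda\|^2 .
\end{equation}
As in~\cite{simonetto}, the analysis applies to a general $\phi$. We take $y\in\cY\subset\reals^d$ and $\lambda\in\cM\subset\reals^m_+$, where both sets are convex and compact with nonempty interior. We write $p=(y,\lambda)$, $\cP=\cY\times\cM$, $D=\mathrm{diam}\,\cP$, $\Lambda=\mathrm{diam}\,\cM$, and
$$
\psi(p,z)=(\nabla_y\phi,-\nabla_\lambda\phi),\qquad F(p)=\E_{z\sim\cD(y)}\,\psi(p,z).
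$$

An \emph{equilibrium} is a point $\bar p$ that is a saddle point of $\E_{z\sim\cD(\bar y)}\phi(\cdot,\cdot,z)$. Equivalently, $0\in F(\bar p)+\cN(\bar p)$, where $\cN$ is the normal cone of $\cP$. Equilibria need not be unique without~\eqref{old}, so we measure accuracy by the Karush--Kuhn--Tucker residual
$$
r(p)=\mathrm{dist}\big(0,\,F(p)+\cN(p)\big).
$$
Under~\eqref{old}, and more generally, $r$ bounds the distance to $\bar p$ up to a constant; see~\eqref{errbound}.

\begin{example}\label{ex}
Take~\eqref{lagr} with $\cM=[0,\lambda_{\max}]^m$. If $\lambda_j<\lambda_{\max}$, the $j$th dual coordinate of the residual shows that constraint $j$ is violated with probability at most $\delta+\nu\lambda_j+r(p)$ under the true response $\cD(y)$. Both $\nu$ and $r$ should therefore be small. \qed
\end{example}

In one \emph{round}, an algorithm makes an offer $y\in\cY$ and observes a fresh $z\sim\cD(y)$. It may be adaptive and randomized. It knows $\phi$, the sets and the constants below, but not $\cD$. We count rounds only.

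\section{SOLVING THE PROBLEM AT EVERY SENSITIVITY}

\begin{assumption}\label{as}
\emph{(a)} For every $z$, the function $\phi$ is continuously differentiable in $p$, $\mu$-strongly convex in $y$ and $\nu$-strongly concave in $\lambda$, where $\mu>0$ and $0\le\nu\le\mu$.

\emph{(b)} The map $\psi$ is $L$-Lipschitz in $p$, and $L$-Lipschitz in $z$.

\emph{(c)} For some $\varepsilon>0$, we have $W_1(\cD(y),\cD(y'))\le\varepsilon\|y-y'\|$ on $\cY$.

\emph{(d)} For some $\sigma>0$, we have $\E_{z\sim\cD(y)}\|\psi(p,z)-F(p)\|^2\le\sigma^2$ on $\cP$. \qed
\end{assumption}

Every problem covered by~\cite[Thm.~1]{simonetto} satisfies this assumption. Indeed, a dual modulus above $\mu$ can be lowered to $\mu$, and (d) follows from (b) with $\sigma=L\sqrt n$. Note that $\mu\le L$. We set
$$
a=\varepsilon L,\qquad \ell=L+a,\qquad
\kappa=\begin{cases}2\sqrt{\nu(\mu-\nu)},&\nu\le\mu/2,\\ \mu,&\nu\ge\mu/2.\end{cases}
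$$

Fix the dimensions, the sets and the constants. Let $\sT(\theta)$ be the least $T$ with the following property: for every $\phi$, some algorithm with $T$ rounds achieves $r(p)\le\theta$ with probability at least $3/4$, for every $\cD$ such that Assumption~\ref{as} holds. Our main result is the following.

\begin{theorem}\label{th.main}
Let
$$
k=\begin{cases}1,&\varepsilon L\le\kappa,\\ \min\{m,d\},&\kappa<\varepsilon L<\mu,\\ d,&\varepsilon L>\mu.\end{cases}
$$
Then, as $\theta\to0$,
$$
\sT(\theta)=O\big(\theta^{-2}\log^4(1/\theta)\big)\ \text{ if }k=1,\qquad
\sT(\theta)=O\big(\theta^{-(k+1)}\log(1/\theta)\big)\ \text{ if }k\ge2.
$$
Conversely, if $L\ge2\mu$ and $n\ge k$, then $\sT(\theta)=\Omega(\theta^{-(k+1)})$. \qed
\end{theorem}

\begin{proof}
Combine Theorems~\ref{th.upper} and~\ref{th.lower} below.
\end{proof}

Thus the best residual after $T$ rounds is $T^{-1/(k+1)}$, up to logarithms. For example, let $\mu=1$ and $\varepsilon L=0.02$. Condition~\eqref{old} needs $\nu>0.02$, while the fast regime already starts at $\nu\approx10^{-4}$.

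\subsection{Below the first threshold}

The gain over~\eqref{old} comes from the fact that the users never see the multipliers. For $a\le\mu$, define
$$
\nu_\star=\frac{\mu-\sqrt{\mu^2-a^2}}{2}\in\Big[\frac{a^2}{4\mu},\frac{a^2}{2\mu}\Big],\qquad
\tau=\max\{\nu_\star-\nu,0\},\qquad \chi=1-\frac a\mu .
$$
Here $\nu_\star$ is the least dual modulus for which $\kappa=a$. So $\tau$ is the missing dual curvature, and $\tau=0$ exactly when $a\le\kappa$.

\begin{lemma}\label{lem.geo}
The map $F$ is $\ell$-Lipschitz. For $p,p'\in\cP$, put $\Delta=p-p'=(\Delta_y,\Delta_\lambda)$ and $\mathcal I=\langle F(p)-F(p'),\Delta\rangle$. If $a\le\kappa$, then
\begin{equation}\label{geo1}
\mathcal I\ge(1-a/\kappa)\big(\mu\|\Delta_y\|^2+\nu\|\Delta_\lambda\|^2\big)\ge(\kappa-a)\|\Delta_y\|\|\Delta\|.
\end{equation}
If $a\le\mu$, then
\begin{equation}\label{geo2}
\mathcal I\ge-\tau\|\Delta_\lambda\|^2\qquad\text{and}\qquad
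\mathcal I\ge\chi\tau\|\Delta_y\|^2-\tfrac32\tau\|\Delta_\lambda\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Kantorovich--Rubinstein duality, replacing $\cD(y)$ with $\cD(y')$ moves the mean of $\psi(p,\cdot)$ by at most $a\|\Delta_y\|$, as in~\cite{wood}. This gives the Lipschitz bound, and
$$
\mathcal I\ge\mu\|\Delta_y\|^2+\nu\|\Delta_\lambda\|^2-a\|\Delta_y\|\|\Delta\|.
$$
For $0\le\nu'\le\mu/2$, we have
$$
\mu\|\Delta_y\|^2+\nu'\|\Delta_\lambda\|^2=(\mu-\nu')\|\Delta_y\|^2+\nu'\|\Delta\|^2\ge2\sqrt{\nu'(\mu-\nu')}\,\|\Delta_y\|\|\Delta\|.
$$
The choice $\nu'=\min\{\nu,\mu/2\}$ proves~\eqref{geo1}. The choice $\nu'=\nu_\star$ proves the first part of~\eqref{geo2}. Since $\|\Delta_y\|\|\Delta\|\le\|\Delta_y\|^2+\frac12\|\Delta_\lambda\|^2$, we also have $\mathcal I\ge(\mu-a)\|\Delta_y\|^2-\frac\mu2\|\Delta_\lambda\|^2$. Averaging the last two bounds with weights $1-\tau/\mu$ and $\tau/\mu$ proves the second part.
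\end{proof}

Let $\rho=a/\kappa<1$. Then $F$ is strongly monotone with modulus $\gamma=(1-\rho)\nu$, so there is a unique equilibrium. For $p'=\bar p$ we have $\mathcal I\le r(p)\|\Delta\|$, and therefore
\begin{equation}\label{errbound}
\|p-\bar p\|\le r(p)/\gamma,\qquad \|y-\bar y\|\le r(p)/(\kappa-a).
\end{equation}

We use Popov's optimistic method~\cite{popov}, with one round per iteration. From $w_1=p_0\in\cP$ and $z_0\sim\cD(y_0)$, it sets, for $t\ge1$,
\begin{subequations}\label{opt}
\begin{align}
p_t&=\proj_\cP\big[w_t-\eta_t\psi(p_{t-1},z_{t-1})\big],\qquad z_t\sim\cD(y_t),\\
w_{t+1}&=\proj_\cP\big[w_t-\eta_t\psi(p_t,z_t)\big],
\end{align}
\end{subequations}
where $\proj$ denotes projection, $\eta_t=4/(\gamma(t+t_0))$ and $t_0=24\ell/\gamma$. Let $\hat y_T$ be the average of $y_1,\dots,y_T$ with weights proportional to $t+t_0-1$. Throughout, $C$ denotes an absolute constant, and $C_k\ge1$ a constant depending only on $k$.

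\begin{theorem}\label{th.opt}
Let Assumption~\ref{as} hold with $\rho=\varepsilon L/\kappa<1$. For every $T\ge1$,
$$
\E\|p_T-\bar p\|^2\le\frac{C\,\mathcal E_T}{(1-\rho)^2\nu^2},\qquad
\E\|\hat y_T-\bar y\|^2\le\frac{C\,\mathcal E_T}{(1-\rho)^2\mu\nu},
$$
where $\mathcal E_T=\sigma^2/T+\ell^2D^2/T^2$. \qed
\end{theorem}

\begin{proof}
Given Lemma~\ref{lem.geo}, this is a standard analysis in the style of~\cite{hsieh}. Treating $F$ as a strongly monotone operator with unbiased samples is an idea used in~\cite{narang,cutler}. The details are in Appendix~\ref{ap.opt}.
\end{proof}

Theorem~\ref{th.opt} weakens the hypothesis of~\cite[Thm.~1]{simonetto} by a factor of order $\sqrt{\mu/\nu}$, and it has no error ball.

\subsection{Beyond the first threshold}

For $\kappa<a<\mu$, monotonicity can fail, but by~\eqref{geo2} only through the multipliers. We therefore tie them to an \emph{anchor} $w\in\reals^m$, and consider
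\begin{equation}\label{anchor}
A_w(p)=F(p)+3\tau\,(0,\lambda-w).
\end{equation}
This operator is strongly monotone, so~\eqref{opt} finds the corresponding solution $p(w)=(y(w),\lambda(w))$. If $\lambda(w)=w$, the added term vanishes and $p(w)$ is an equilibrium of the original problem. The map $w\mapsto\lambda(w)$ turns out to be $2$-Lipschitz, whatever the other constants are. What remains is a fixed-point search in dimension $m$. Put
$$
\sS(\theta)=1+\frac{\ell D}{\theta}+\frac{\sigma^2}{\theta^2},\qquad K(\theta)=\log\frac{8\ell D}{\theta},\qquad
\sQ_k(N)=\begin{cases}\log_2(2N),&k=1,\\N^{k-1},&k\ge2.\end{cases}
$$

\begin{theorem}\label{th.upper}
Let Assumption~\ref{as} hold, $0<\theta\le\ell D$ and $0<\pi\le1/4$.

\emph{(a)} If $a\le\mu$ and $\theta\ge2\tau\Lambda$, then $C\,\sS(\theta)K(\theta)^4\log(1/\pi)$ rounds suffice to obtain $r(p)\le\theta$ with probability at least $1-\pi$. This covers all accuracies when $a\le\kappa$.

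\emph{(b)} If $\kappa<a<\mu$ and $\theta<2\tau\Lambda$, the same guarantee holds with
$$
C_m\,\sS(\chi\theta)\Big[K(\chi\theta)^4+K(\theta)\Big(\frac{\tau\Lambda}{\theta}\Big)^{m-1}\Big]\log(1/\pi)\quad\text{rounds.}
$$

\emph{(c)} For every $a$, we have $\sT(\theta)=O\big(\theta^{-2}\,\sQ_d(1/\theta)\log(1/\theta)\big)$ as $\theta\to0$. \qed
\end{theorem}

\begin{proof}
See Appendix~\ref{ap.upper}. We use recursive regularization~\cite{allenzhu,chenluo} and the parity bisection of~\cite{hirsch,chendeng}.
\end{proof}

Neither $d$ nor $n$ appears explicitly in (a) or (b). With a single constraint, the cost is $\tilde O(\theta^{-2})$ for all $a<\mu$, with no dual regularization.

\subsection{Limits for all algorithms}

\begin{theorem}\label{th.lower}
Let $L\ge2\mu$.

\emph{(a)} We always have $\sT(\theta)=\Omega(\theta^{-2})$. If $a<\kappa$, $\sigma\le L$ and $T$ is large, no algorithm improves the worst case of either $\sigma^2/T$ term in Theorem~\ref{th.opt} by more than an absolute factor.

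\emph{(b)} If $a>\kappa$, some instances have a continuum of equilibria. Moreover, $\sT(\theta)=\Omega(\theta^{-(k+1)})$, where $k=\min\{m,d,n\}$ if $a\le\mu$, and $k=\min\{d,n\}$ if $a>\mu$. If $a>\sqrt2\mu$ and $d\le2n$, one can take $k=d$.

\emph{(c)} Let $\kappa<a\le\mu/2$, $2\le m\le\min\{d,n\}$ and $\sigma\le L$. Suppose that $\cM$ is a cube, that $\cY$ contains a ball of radius $a\Lambda/\mu$, and that $\varepsilon a\Lambda\le\mu$. Then
$$
\sT(\theta)\ge\frac1{C_m}\,\frac{\sigma^2}{\theta^2}\Big(\frac{\tau\Lambda}{\theta}\Big)^{m-1}
$$
for all $\theta\le\min\{\sigma,\tau\Lambda\}/C_m$. \qed
\end{theorem}

\begin{proof}
See Appendices~\ref{ap.fields} and~\ref{ap.lower}.
\end{proof}

The last two hypotheses of (c) hold whenever $\varepsilon$ is small. Once the noise term dominates $\sS$, part (c) matches Theorem~\ref{th.upper}(b) in $\sigma$, $\tau$, $\Lambda$ and $\theta$, up to logarithms.

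For the plain Lagrangian, $\nu=0$, the scale $\tau\Lambda$ is of order $\varepsilon^2L^2\Lambda/\mu$. Down to this accuracy, an equilibrium costs about $\sigma^2/\theta^2$ rounds. Below it, each constraint after the first multiplies the cost by a factor of order $\tau\Lambda/\theta$. By comparison, regularizing until~\eqref{old} holds perturbs the residual by up to order $\varepsilon L\Lambda$.

\section{A HUMAN-ADAPTED ALGORITHM}

To spare the users, \cite[Thm.~2]{simonetto} replaces them with a model $\cD_{\rm ms}$. Our algorithms can be run on such a model too.

\begin{corollary}
Let $\cD$ and $\cD_{\rm ms}$ satisfy Assumption~\ref{as}, with $W_1(\cD_{\rm ms}(y),\cD(y))\le B$ on $\cY$. If $p$ has residual at most $\theta$ for $\cD_{\rm ms}$, then $r(p)\le\theta+LB$. If moreover $a<\kappa$, then $\|p-\bar p\|\le(\theta+LB)/\gamma$ and $\|y-\bar y\|\le(\theta+LB)/(\kappa-a)$. \qed
\end{corollary}

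\begin{proof}
The two mean operators differ by at most $LB$ at each point. Now apply~\eqref{errbound}.
\end{proof}

The radius in~\cite[Thm.~2]{simonetto} is $\sqrt2\eta LB/(1-\varrho)$, where $\varrho=\sqrt{1-2\eta\nu+\eta^2L^2}+\eta a\ge1-\eta(\nu-a)$. It is thus at least $\sqrt2LB/(\nu-a)$, and it needs~\eqref{old}. Since $\gamma\ge\nu-a$, our radius is smaller as $\theta\to0$. Our residual bound holds for every $\varepsilon$.

The complete procedure, for real or modeled users, is as follows.

\medskip\hrule\smallskip
\begin{enumerate}
\item If $a\le\mu$ and $\theta\ge2\tau\Lambda$, add the dual curvature $\tau$ and run~\eqref{opt} with recursive regularization.
\item Otherwise, if $a<\mu$, bisect over the anchor in~\eqref{anchor}, using~\eqref{opt} for each evaluation.
\item Otherwise, bisect over the offers, using empirical response distributions.
\item {\bf Output:} the resulting intervals $[x_i-\beta_i,x_i+\beta_i]$.
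\end{enumerate}
\smallskip\hrule\medskip

The results also suggest a modeling choice. The single constraint $\E\sum_je^{h_j/u}\le\delta$ bounds the probability that any $h_j$ is positive. It gives $m=1$, and so the fast rate with $\nu=0$, provided that $\varepsilon L<\mu$ for the resulting Lagrangian.

\section{CONCLUSIONS}

The condition $\varepsilon L<\min\{\mu,\nu\}$ can be dropped. In its place there are two thresholds, $\kappa$ and $\mu$, which separate three rates.

Some gaps remain. Our bounds differ by logarithmic factors. At the single value $\varepsilon L=\mu>\kappa$, we have only the upper bound of the third regime and the lower bound of the second. When $k>n$, the exponents are matched only in the last case of Theorem~\ref{th.lower}(b), which covers $d=2n$ for $\varepsilon L>\sqrt2\mu$. Finally, the hard instances are quadratic in $p$, so the particular form~\eqref{lagr} may allow faster methods.

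\appendices

\section{Proof of Theorem~\ref{th.opt}}\label{ap.opt}

We treat any $\gamma$-strongly monotone, $\ell$-Lipschitz operator $A$, sampled as $\hat A_t=A(p_t)+\xi_t$. The noise has conditional mean zero and variance at most $\sigma^2$. We call $p^*$ the \emph{solution} of $A$ if $0\in A(p^*)+\cN(p^*)$. Write $\eta=\eta_t\le1/(6\ell)$. The two projections give
\begin{align*}
2\eta\langle\hat A_t,w_{t+1}-p^*\rangle&\le\|w_t-p^*\|^2-\|w_{t+1}-p^*\|^2-\|w_{t+1}-w_t\|^2,\\
2\eta\langle\hat A_{t-1},p_t-w_{t+1}\rangle&\le\|w_{t+1}-w_t\|^2-\|w_{t+1}-p_t\|^2-\|p_t-w_t\|^2.
\end{align*}
Add to these the inequality
$$
2\eta\langle\hat A_t-\hat A_{t-1},p_t-w_{t+1}\rangle\le2\eta^2\|\hat A_t-\hat A_{t-1}\|^2+\tfrac12\|w_{t+1}-p_t\|^2 .
$$
The left sides sum to $2\eta\langle\hat A_t,p_t-p^*\rangle$. Moreover,
$$
\E\|\hat A_t-\hat A_{t-1}\|^2\le3\sigma^2+4\ell^2\,\E\big(\|p_t-w_t\|^2+\|w_t-p_{t-1}\|^2\big).
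$$
Put $V_t=\E\|w_t-p^*\|^2+\frac12\E\|w_t-p_{t-1}\|^2$ and $R_t=\E\langle A(p_t),p_t-p^*\rangle$. As $8\eta^2\ell^2\le1/4$,
$$
V_{t+1}\le\E\|w_t-p^*\|^2+\tfrac14\E\|w_t-p_{t-1}\|^2-\tfrac34\E\|p_t-w_t\|^2-2\eta R_t+6\eta^2\sigma^2.
$$
We have $R_t\ge\gamma\E\|p_t-p^*\|^2\ge\frac\gamma2\E\|w_t-p^*\|^2-\gamma\E\|p_t-w_t\|^2$ and $\eta\gamma\le1/6$. Hence
$$
V_{t+1}\le(1-\eta\gamma/2)V_t-\eta R_t+6\eta^2\sigma^2.
$$
Multiply by $(t+t_0)(t+t_0-1)$ and sum over $t$. Since $V_1\le D^2$,
$$
T^2V_{T+1}+\frac4\gamma\sum_{t=1}^T(t+t_0-1)R_t\le t_0^2D^2+\frac{96T\sigma^2}{\gamma^2}\le\frac{576\,T^2\mathcal E_T}{\gamma^2}.
$$
The first claim follows from $\E\|p_T-p^*\|^2\le3V_{T+1}$. For $A=F$, inequality~\eqref{geo1} gives $R_t\ge(1-\rho)\mu\,\E\|y_t-\bar y\|^2$. The weights sum to at least $T^2/2$, so Jensen's inequality proves the second claim.

\section{Proof of Theorem~\ref{th.upper}}\label{ap.upper}

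In parts (a) and (b), each operator $A$ is $F$ plus a known affine map. One round thus gives an unbiased sample of $A$ with variance at most $\sigma^2$. We write $r_A$ for its residual.

Let $A$ be $\gamma$-strongly monotone and $15\ell$-Lipschitz. By Appendix~\ref{ap.opt} and Markov's inequality, a run of $C\sS(e)$ rounds ends within $e/(3\gamma)$ of the solution with probability at least $3/4$. Following~\cite{ny}, make $C\log(1/\pi)$ runs, and return a result that lies within $2e/(3\gamma)$ of more than half of the results. With probability at least $1-\pi$, it is within $e/\gamma$ of the solution. We call this the \emph{solver with tolerance $e$}.

\begin{lemma}\label{lem.res}
Let $A$ be monotone and $3\ell$-Lipschitz, and let $\theta\le\ell D$. Then $C\sS(\theta)K(\theta)^4\log(1/\pi)$ rounds suffice to obtain $r_A(p)\le\theta$ with probability at least $1-\pi$.
\end{lemma}

\begin{proof}
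Put $\ell'=3\ell$ and $\gamma_i=2^i\theta/(4D)$. Let $I\le CK(\theta)$ be the first index with $\gamma_I\ge\ell'$, and put $e=\theta/(18+24I)$. Fix $q_0\in\cP$. For $i=0,\dots,I$, let $p_i^*$ be the solution of
$$
A_i=A+\sum_{j=0}^i\gamma_j(\,\cdot-q_j).
$$
This operator is $\gamma_i$-strongly monotone and $15\ell$-Lipschitz. The solver provides $q_{i+1}\in\cP$ with $\|q_{i+1}-p_i^*\|\le e/\gamma_i$. At $q=q_{I+1}$, sample averages and the same selection rule provide $\hat A$ with $\|\hat A-A(q)\|\le e$. Return $p=\proj_\cP[q-\hat A/\ell']$. Allowing each step a failure probability of $\pi/(I+2)$ gives the stated cost.

Suppose that no step fails. The point $p_{i+1}^*$ is the image of $q_{i+1}$ under a resolvent of $A_i+\cN$. This resolvent is nonexpansive and fixes $p_i^*$, so $\|p_{i+1}^*-p_i^*\|\le e/\gamma_i$. Summing, we get $\|p_I^*-q_j\|\le6e/\gamma_j$ for $1\le j\le I$. Thus
$$
v=-\sum_{j=0}^I\gamma_j(p_I^*-q_j)\in A(p_I^*)+\cN(p_I^*),\qquad\|v\|\le\theta/4+6Ie .
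$$
Since $p_I^*=\proj_\cP[p_I^*-(A(p_I^*)-v)/\ell']$ and $\ell'\|q-p_I^*\|\le e$, we get $\ell'\|p-p_I^*\|\le3e+\|v\|$. So $\ell'\|p-q\|\le4e+\|v\|$. Finally $\ell'(q-p)-\hat A\in\cN(p)$, whence
$$
r_A(p)\le2\ell'\|p-q\|+e\le9e+2\|v\|\le\theta .
$$
\end{proof}

\begin{lemma}\label{lem.search}
Let $W\subset\reals^k$ be a cube, divided into $N^k$ cells of side $\sh$, where $N\ge2$ is a power of two. Let $J:W\to W$ be $H$-Lipschitz. Suppose that a value $\hat J(w)\in W$ can be queried at each grid point. There is a procedure with the following properties.

(i) For each power of two $N'\le N$, its queries are covered by $C_k\sQ_k(N')$ closed cells of the $N'$-grid. In particular, it makes at most $C_k\sQ_k(N)$ queries.

(ii) If $\|\hat J-J\|\le\sh$ at all queries, it returns a queried $w$ with $\|J(w)-w\|\le C_k(1+H)\sh$.
\end{lemma}

\begin{proof}
Set $l_i(w)=1$ if $\hat J_i(w)<w_i$ or $w_i$ is maximal, and $l_i(w)=0$ otherwise. Then $l_i=0$ on the lower $i$th face of $W$, and $l_i=1$ on the upper one. Label $w$ by the number of leading zeros of $(l_1,\dots,l_k)$. Kuhn's cubical Sperner lemma~\cite{kuhn} states that, under these boundary conditions, the standard triangulation of the grid has an odd number of \emph{complete} simplices, namely those carrying all labels $0,\dots,k$.

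In a dyadic subcube, the number of complete simplices has the same parity as the number of boundary $(k-1)$-simplices labeled $0,\dots,k-1$. This follows by counting such faces over all simplices of the subcube. Starting from $W$, split the current cube into $2^k$ children, query their boundaries, and move to a child of odd parity. This ends in a cell containing a complete simplex.

While $2^j<N'$, the queries at depth $j$ are covered by $C_k(N'/2^j)^{k-1}$ cells of the $N'$-grid. All later queries lie in one such cell. This proves (i).

Return the vertex $w$ with label $k$, for which $\hat J_i(w)\ge w_i$ for all $i$. The vertex $w'$ with label $i-1$ has $\hat J_i(w')\le w'_i$ and $\|w-w'\|\le\sqrt k\,\sh$. Hence $-\sh\le J_i(w)-w_i\le\sh+(1+H)\sqrt k\,\sh$, which proves (ii).
\end{proof}

\emph{Part (a).} Fix $\lambda_0\in\cM$. By~\eqref{geo2}, the operator $A=F+\tau(0,\lambda-\lambda_0)$ is monotone. Apply Lemma~\ref{lem.res} with accuracy $\theta/2$, and use $r\le r_A+\tau\Lambda$.

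\emph{Part (b).} Let $W\supset\cM$ be a cube of side $\Lambda$. The operator $A_w$ is $3\ell$-Lipschitz, and~\eqref{geo2} gives
$$
\langle A_w(p)-A_w(p'),\Delta\rangle\ge\chi\tau\|\Delta_y\|^2+\tfrac32\tau\|\Delta_\lambda\|^2\ge\chi\tau\|\Delta\|^2 .
$$
Adding the variational inequalities for $p(w)$ and $p(w')$ yields $\frac32\tau\|\Delta_\lambda\|^2\le3\tau\langle w-w',\Delta_\lambda\rangle$. So $J(w)=\lambda(w)$ is a $2$-Lipschitz map from $W$ to $W$.

Apply Lemma~\ref{lem.search}. With its constant $C_m$, let $N$ be the least power of two above $18C_m\tau\Lambda/\theta$. Answer each new query with the solver at tolerance $\chi\tau\sh\ge\chi\theta/(36C_m)$, and split a failure probability $\pi/2$ evenly among the queries. The result is an anchor with $3\tau\|J(w)-w\|\le\theta/2$.

Lemma~\ref{lem.res} now gives $p$ with $r_{A_w}(p)\le\chi\theta/8$, with failure probability $\pi/2$. Strong monotonicity implies $\tau\|p-p(w)\|\le\theta/8$. Therefore
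$$
r(p)\le r_{A_w}(p)+3\tau\|\lambda-w\|\le\theta/8+3\theta/8+\theta/2=\theta .
$$
The search takes $C_m\sS(\chi\theta)\sQ_m(N)\log(2N)\log(1/\pi)$ rounds, and $\log(2N)\le C_mK(\theta)$. Adding the cost of the last step proves the bound.

\emph{Part (c).} Let $W\supset\cY$ be a cube of side $D$. Take a coarse dyadic grid with $N'=O(1/\theta)$, whose mesh $\sh'$ satisfies $a(\sqrt d+1)\sh'\le\theta/3$. For a coarse vertex $v$, let $\hat\cD_v$ be the empirical law of $S$ responses to the offer $\proj_\cY[v]$. We regard all these samples as drawn in advance, but we collect them only when needed.

For fixed $p$, each coordinate of $\psi(p,\cdot)$ has range at most $2L\sqrt n$. Apply Hoeffding's inequality on a $\theta/(12L)$-net of $\cP$, with $S=O(\theta^{-2}\log(1/\theta))$. With probability at least $3/4$, the empirical and true means of $\psi(p,\cdot)$ then differ by at most $\theta/3$, for all $v$ and all $p\in\cP$.

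For $w\in W$, let $\hat\cD_w$ be the mixture of the $\hat\cD_v$ with the multilinear interpolation weights of $w$. Fix $p_0\in\cP$, and let $\hat p(w)$ be the solution of
$$
p\mapsto\E_{z\sim\hat\cD_w}\psi(p,z)+\frac{\theta}{3D}(p-p_0).
$$
The map $w\mapsto\hat\cD_w$ is $C_d\sqrt n/\sh'$-Lipschitz in $W_1$. So the primal part $J(w)$ of $\hat p(w)$ is Lipschitz, with the known constant $H=3C_dDL\sqrt n/(\theta\sh')$.

Apply Lemma~\ref{lem.search} with $\hat J=J$, on a grid fine enough to give $\|J(w)-w\|\le\sh'$. By property (i), only $C_d\sQ_d(N')$ coarse vertices are ever sampled. Every $v$ with positive weight at $w$ has $\|\proj_\cY[v]-J(w)\|\le(\sqrt d+1)\sh'$. The regularization, the sampling error and the change of distribution thus contribute at most $\theta/3$ each to $r(\hat p(w))$.

\section{A family of vector fields}\label{ap.fields}

With exact queries, fixed-point search on a grid of side $N$ takes $\Omega(N^{k-1})$ queries, even with randomization~\cite{chenteng}. We need a version that also accounts for noise, and we prove one directly. The strategy comes from relational adversary and critical block sensitivity arguments~\cite{aaronson,gp}, with butterfly routing as in~\cite{gr}.

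\begin{lemma}\label{lem.fields}
Let $k\ge2$ and $N\ge4$. There is a nonempty finite graph of minimum degree at least $N^{k-1}/4$, with maps $G_\alpha,G_\se:\reals^k\to\reals^k$ indexed by its vertices $\alpha$ and edges $\se$, such that:

(i) every map is $C_kN$-Lipschitz, has norm at most $1$, and equals $x/\|x\|$ for $\|x\|\ge1$;

(ii) for adjacent $\alpha,\alpha'$, the sets $\{\|G_\alpha\|<1\}$ and $\{\|G_{\alpha'}\|<1\}$ are disjoint;

(iii) for each $\alpha$ and $x$, at most $C_k$ edges $\se\ni\alpha$ have $G_\se(x)\ne G_\alpha(x)$.
\end{lemma}

\begin{proof}
\emph{The graph.} Let $V=\{1,\dots,N\}^{k-1}$ and $o=(1,\dots,1)$. For $i,j\in V$ and $0\le t\le k-1$, put
$$
\iota_t(i,j)=(j_1,\dots,j_t,i_{t+1},\dots,i_{k-1}).
$$
Consider bijections $\alpha:V\setminus\{v\}\to V\setminus\{o\}$, viewed as sets of pairs $(i,j)$. We call $v\in V$ the \emph{defect} of $\alpha$. The \emph{load} of $(t,x)$ is the number of pairs with $\iota_t(i,j)=x$. The vertices of the graph are the bijections with all loads at most $2k$. The identity on $V\setminus\{o\}$ is one of them.

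Two vertices are adjacent if they differ in exactly one pair. The differing pairs then have the form $(i,j)$ and $(v,j)$, so the defects are different. Identify an edge with the set of pairs common to its ends. Distinct edges at $\alpha$ omit distinct pairs of $\alpha$.

Fix $\alpha$ with defect $v$, and draw $j$ uniformly from $V$. Then $\iota_t(v,j)$ is uniform on the $N^t$ points that share their last $k-1-t$ coordinates with $v$. A pair loads one of these points at stage $t$ only if its first entry is one of them. So their total load is at most $N^t$, and at most a fraction $1/(2k)$ of them have load $2k$. By a union bound over $t$, there are at least $N^{k-1}/2-1\ge N^{k-1}/4$ values $j\ne o$ for which adding $(v,j)$ keeps all loads at most $2k$. For each of them, replacing $(\alpha^{-1}(j),j)$ with $(v,j)$ gives a neighbor of $\alpha$.

\emph{Flows.} Divide $U=[0,1]^k$ into cells indexed by $V\times\{1,\dots,N\}$, and call the last axis vertical. The route of a pair $(i,j)$ starts in cell $(i,1)$. For $t=1,\dots,k-1$, it moves vertically to level $i_t$, and then along axis $t$ to the column $\iota_t(i,j)$. Finally it descends to $(j,1)$.

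The vertical segments lie in the columns $\iota_0(i,j),\dots,\iota_{k-1}(i,j)$. The line carrying the segment along axis $t$ determines $\iota_{t-1}(i,j)$, because its level is $i_t$. By the load bound, each cell meets at most $4k^2$ segments of the routes of $\alpha$.

For a vertex or an edge, send one unit of flow along the route of each of its pairs. Let one more unit enter through the bottom face of cell $(o,1)$. The flux through each face is an integer of size at most $4k^2$. For a vertex with defect $v$, the net inflow is $1$ in cell $(v,1)$ and $0$ in all other cells.

\emph{Fields.} Hopf's theorem~\cite{milnor} states that maps from a $(k-1)$-sphere to $\mathbb S^{k-1}$ are classified up to homotopy by their degree. In particular, a map of degree zero extends to the ball. For Lipschitz data, the extensions and homotopies can be taken Lipschitz: approximate uniformly by a Lipschitz map, correct the small boundary error by a Lipschitz extension, and normalize.

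Fix a unit vector $e_0$. For each axis and each possible flux, fix a Lipschitz map from a unit face to $\mathbb S^{k-1}$ that equals $e_0$ on the boundary of the face and has the flux as its degree. For zero flux, take the constant map. Orient the faces so that the degree on the boundary of each cell equals its net inflow.

Only finitely many boundary patterns occur, independently of $N$. For each, fix a Lipschitz extension to the unit cell, with values in $\mathbb S^{k-1}$ if the degree is zero, and in the unit ball otherwise. Scaling and gluing gives $C_kN$-Lipschitz maps on $U$. For a vertex, the norm is $1$ outside the open cell $(v,1)$, which gives (ii). Removing a pair changes the map only on the cells of its route. A point lies in at most $2^k$ cells, which gives (iii).

\emph{The boundary.} Let $f$ be the face map of the entering unit, extended by $e_0$ outside $[0,1]^{k-1}$. For $1/N\le t\le1$, define $f_t$ on $\partial U$ by $f_t(x,0)=f(x/t)$ on the bottom face, and $f_t=e_0$ elsewhere. All our maps equal $f_{1/N}$ on $\partial U$. The homotopy $(f_t)$ is $C_kN$-Lipschitz in $(t,x)$.

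The map $f_1$ has degree one and does not depend on $N$. A fixed Lipschitz homotopy therefore joins it to the unit radial field about the center of $U$. Place these two homotopies, one after the other, in the shell between $U$ and its concentric double. Use the radial field outside. Finally, translate and scale so that the doubled cube is centered at $0$ and lies in the unit ball. This gives (i), and preserves (ii) and (iii).
\end{proof}

\section{Proof of Theorem~\ref{th.lower}}\label{ap.lower}

\emph{The saddle function.} Translate coordinates so that $\cY$ and $\cM$ contain balls about $0$ of radii $r_\cY$ and $r_\cM$. Write $y=(y',y'')$ and $\lambda=(\lambda',\lambda'')$, where a single prime denotes the first $k$ coordinates, and define $z'$ likewise. For $c\in(0,1]$, put
$$
s=\sqrt{1-c^2},\qquad b=-(\mu-\nu)cs,\qquad\omega=\nu+(\mu-\nu)c^2,
$$
and
\begin{equation}\label{hard}
\phi=\frac\mu2\|y\|^2-\frac\nu2\|\lambda'\|^2-\frac\mu2\|\lambda''\|^2+b\langle y',\lambda'\rangle-L\langle z',cy'-s\lambda'\rangle .
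\end{equation}
When $c=1$, we omit $\lambda'$ and take $\lambda''=\lambda$.

We have $\psi(p,z)=\mathbf Mp-L(cz',sz')$, where the last vector is placed in the coordinates $(y',\lambda')$. The matrix $\mathbf M$ acts on each pair $(y'_i,\lambda'_i)$ as
$$
M=\begin{pmatrix}\mu&b\\-b&\nu\end{pmatrix},\qquad\text{with}\qquad M\begin{pmatrix}c\\s\end{pmatrix}=\omega\begin{pmatrix}c\\s\end{pmatrix},
$$
and as $\mu$ on all other coordinates. For $c=1$, it is $\mu$ times the identity. As $\|\mathbf M\|\le3\mu/2\le L$, Assumption~\ref{as}(a,b) holds. Put
$$
\Theta=\min\Big\{\frac{r_\cM}3,\frac{r_\cY}{3c},\frac1{2\varepsilon c}\Big\},\qquad\varsigma=\frac{\min\{\sigma,L\}}{2L\sqrt k},
$$
and let $\tilde y$ be the projection of $y'$ onto the ball of radius $c\Theta$.

\emph{The noise.} Let $6\theta\le L\varsigma$. For $\|v\|\le1$, let $\xi(v)\in\{-\varsigma,\varsigma\}^k$ have independent coordinates and mean $3\theta v/L$. Each sign has probability in $[1/4,3/4]$. Coordinatewise coupling, and the bound $\mathrm{KL}\le\chi^2$ on each coordinate, give
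\begin{equation}\label{coins}
W_1(\xi(v),\xi(v'))\le\frac{3\sqrt k\,\theta}{L}\|v-v'\|,\qquad
\mathrm{KL}(\xi(v)\,\|\,\xi(v'))\le\frac{48\,\theta^2}{(L\varsigma)^2}.
\end{equation}
In the instances below, $z'$ is $\xi$ plus a deterministic shift of norm at most $\varepsilon c\Theta\le1/2$, and the other coordinates of $z$ are zero. So $z\in[-1,1]^n$, and Assumption~\ref{as}(d) holds.

\emph{Part (a).} Take $k=c=1$ and $z'=\xi(\pm1)$. Then $F$ is $\mu$-strongly monotone, and $\bar y'=\pm3\theta/\mu$ for small $\theta$. A point with $r(p)\le\theta$ is within $\theta/\mu$ of $\bar p$, so it reveals the sign. By~\eqref{coins} and Pinsker's inequality, this takes $\Omega(\theta^{-2})$ rounds.

For the second claim, take $k=1$, with $c^2=\nu/(\mu-\nu)$ if $\nu<\mu/2$ and $c=1$ otherwise. Then $\omega=c\kappa\le2\nu$. Let $z'=\varepsilon\tilde y+\xi(\pm1)$, with $\theta=L\varsigma/(10\sqrt T)$. For large $T$, substitution shows that the two equilibria are
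$$
(\bar y',\bar\lambda')=\pm\frac{3\theta}{(1-\rho)\omega}\,(c,s),
$$
with all other coordinates zero. The laws of the two transcripts are at total variation distance at most $1/2$. Le Cam's two-point bound gives mean square errors of at least $\sigma^2/(C(1-\rho)^2\nu^2T)$ for $\bar p$, and $\sigma^2/(C(1-\rho)^2\kappa^2T)$ for $\bar y$. It remains to note that $\kappa^2\le4\mu\nu$.

\emph{Part (b): the responses.} Let $a>\kappa$. If $a>\mu$, take $c=1$. Otherwise $\nu<\mu/2$, and we take $c=a/(2(\mu-\nu))<1$. In these two cases, the margin $\Gamma=ac-\omega$ equals
$$
a-\mu\qquad\text{and}\qquad(\mu-\nu)c^2-\nu=\frac{a^2-\kappa^2}{4(\mu-\nu)},
$$
respectively. In both, $\Gamma>0$. For a field $G$, define $\cD(y)$ by
\begin{equation}\label{resp}
z'=\frac{\omega}{cL}\,\tilde y+\xi\Big(-G\Big(\frac{y'}{c\Theta}\Big)\Big).
\end{equation}
For $G=0$, every point with $\|y'\|\le c\Theta$, $\lambda'=sy'/c$ and $y''=0$, $\lambda''=0$ is an equilibrium. This proves the first claim.

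The case $k=1$ of the lower bound is part (a). For $k\ge2$, take the fields of Lemma~\ref{lem.fields}, with
$$
N=\big\lfloor\Gamma\Theta/(3\sqrt k\,C_k\theta)\big\rfloor .
$$
Let $\theta$ be so small that $N\ge4$ and $6\theta\le\min\{L\varsigma,\omega\Theta\}$. By~\eqref{coins}, the sensitivity of $\cD$ is at most $(\omega+\Gamma)/(cL)=\varepsilon$. So Assumption~\ref{as} holds.

\emph{A small residual locates the defect.} We first show that, for every vector $e$,
\begin{equation}\label{inv}
\|(\mathbf M^{-1}e)_y\|\le2c\|e\|/\omega,\qquad\|(\mathbf M^{-1}e)_\lambda\|\le3\|e\|/\omega .
\end{equation}
This is clear for $c=1$. Otherwise, the second eigenvalue of $M$ is $\mu+\nu-\omega=\mu-ac/2\ge\mu/2$, so $\det M\ge\omega\mu/2$. As $\Gamma>0$, we have $\nu\le(\mu-\nu)c^2$. The rows of the adjugate of $M$ therefore have norms $\sqrt{\nu^2+b^2}\le\mu c$ and $\sqrt{b^2+\mu^2}\le3\mu/2$. On the remaining coordinates, use $1/\mu\le c/\omega$, which follows from $\omega\le ac\le\mu c$. This proves~\eqref{inv}.

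Now let $r(p)\le\theta$, and pick $e\in F(p)+\cN(p)$ with $\|e\|\le\theta$. Put
$$
\zeta=L\,\E_{z\sim\cD(y)}z'=\frac\omega c\tilde y-3\theta\,G\Big(\frac{y'}{c\Theta}\Big),\qquad\text{so that}\quad\|\zeta\|\le\omega\Theta+3\theta .
$$
With $\zeta$ held fixed, $p$ is a solution of the monotone affine operator $q\mapsto\mathbf Mq-(c\zeta,s\zeta)-e$. The only zero of this operator is $q^*=(c\zeta,s\zeta)/\omega+\mathbf M^{-1}e$. By~\eqref{inv}, $\|q^*_y\|\le2c\Theta$ and $\|q^*_\lambda\|\le2\Theta$, so $q^*$ is interior to $\cP$. The solution set is convex, and every interior solution is a zero. Hence $p=q^*$.

Reading off the coordinates $y'$, and using~\eqref{inv} again, we obtain
$$
\Big\|\frac\omega c(y'-\tilde y)+3\theta\,G\Big(\frac{y'}{c\Theta}\Big)\Big\|\le2\theta .
$$
If $\|y'\|\ge c\Theta$, both terms are nonnegative multiples of $y'$, and the left side is at least $3\theta$. So $y'=\tilde y$ and $\|G(y'/(c\Theta))\|\le2/3$. By Lemma~\ref{lem.fields}(ii), no point has residual at most $\theta$ for two adjacent vertices.

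\emph{Counting information.} Take an algorithm with $T$ rounds that succeeds with probability at least $3/4$. Let $P_\alpha$ and $P_\se$ be the laws of its transcript and output under $G_\alpha$ and $G_\se$. For $\se=\{\alpha,\alpha'\}$, we have just shown that $\mathrm{TV}(P_\alpha,P_{\alpha'})\ge1/2$. The triangle inequality and Pinsker's inequality give
$$
\mathrm{KL}(P_\alpha\|P_\se)+\mathrm{KL}(P_{\alpha'}\|P_\se)\ge1/4 .
$$
Summing over the edges and using the degree bound, we find a vertex $\alpha$ with
$$
\sum_{\se\ni\alpha}\mathrm{KL}(P_\alpha\|P_\se)\ge N^{k-1}/32 .
$$
On the other hand, the chain rule, Lemma~\ref{lem.fields}(iii) and~\eqref{coins} give
$$
\sum_{\se\ni\alpha}\mathrm{KL}(P_\alpha\|P_\se)=\sum_{t=1}^T\E_\alpha\sum_{\se\ni\alpha}\mathrm{KL}\big(\cD_\alpha(y_t)\,\|\,\cD_\se(y_t)\big)\le\frac{48\,C_kT\theta^2}{(L\varsigma)^2}.
$$
Hence, with a new constant,
\begin{equation}\label{final}
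\sT(\theta)\ge\frac1{C_k}\,\frac{\min\{\sigma,L\}^2}{\theta^2}\Big(\frac{\Gamma\Theta}{\theta}\Big)^{k-1}.
\end{equation}
This proves the two general bounds in (b).

\emph{The case $d\le2n$ and $a>\sqrt2\mu$.} Carry out the construction with $c=1$, $k=d$, and $\varepsilon/\sqrt2$ in place of $\varepsilon$. Call the random vector in~\eqref{resp} $v$. Decrease $\Theta$ and $\varsigma$, independently of $\theta$, so that $\|v\|\le\min\{1/16,\sigma/(2L)\}$ always holds.

Split $v=(v^+,v^-)$ into two blocks of at most $n$ coordinates. The users draw a fair sign and respond with $z=\pm\frac12e_1+2v^\pm$, where $e_1$ is the first basis vector and $v^\pm$ is padded with zeros. Define $f(z)=(2v^+,0)$ or $f(z)=(0,2v^-)$, according to the sign. This defines a $1$-Lipschitz map on subsets of the two balls of radius $1/8$ about $\pm\frac12e_1$. By Kirszbraun's theorem, it has a $1$-Lipschitz extension to $\reals^n$.

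Replace $z'$ with $f(z)$ in~\eqref{hard}. Since $\E f(z)=\E v$, the operator $F$ is unchanged. The variance is at most $4L^2\E\|v\|^2\le\sigma^2$. Coupling the signs shows that $W_1$ grows by a factor of at most $\sqrt2$, and divergences cannot grow. The preceding argument thus gives $\sT(\theta)=\Omega(\theta^{-(d+1)})$.

\emph{Part (c).} Here $k=m$, $c\le a/\mu$ and $r_\cM=\Lambda/(2\sqrt m)$, so the hypotheses give $\Theta=\Lambda/(6\sqrt m)$. Moreover, $a^2-\kappa^2=4\tau(\mu-\nu-\nu_\star)$ and $\nu<\nu_\star\le\mu/8$. Hence $\tau/2\le\Gamma\le\omega$. All the conditions on $\theta$ then follow from $\theta\le\min\{\sigma,\tau\Lambda\}/C_m$, and~\eqref{final} gives the claim.

\end{document}
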